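# Combining Anchored Newton Steps and Negative Curvature for Nonconvex Optimization: The Optimal Trade-off between Hessians and Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much curvature information is needed to reach second-order optimality for an average of $n$ smooth nonconvex functions. The SANC method of Park, Jung and Pardalos takes $O(\epsilon^{-3})$ iterations and builds a new Hessian estimate in each. For $n\le\epsilon^{-2}$, the best later methods use either $\tilde O(\epsilon^{-3})$ component Hessians or $\tilde O(n^{3/4}\epsilon^{-7/2})$ Hessian-vector products.

We give a method with the same iteration bounds and a tunable Hessian budget $N_H\in[n/\epsilon,\epsilon^{-3}]$. It uses $O(N_H)$ component Hessians and $\tilde O(n\epsilon^{-15/4}N_H^{-1/4})$ gradients and products. We prove that this whole curve is optimal among randomized algorithms, up to logarithms. If a Hessian costs $m\ge n$ products, the optimal cost is
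$$\tilde\Theta\big(\min\{n^{4/5}m^{1/5}\epsilon^{-3},\ n^{3/4}\epsilon^{-7/2}\}\big).$$
We also determine the cost for separate gradient and curvature tolerances.

## 1 Introduction

This paper concerns unconstrained minimization of a nonconvex empirical risk. Two kinds of steps lead to its second-order critical points: (i) negative curvature steps, which leave saddle regions, and (ii) Newton steps, which reduce the gradient.

Park, Jung and Pardalos [1] combined the two in SANC. Their main theorem gives $O(\epsilon^{-3/2})$ iterations for first-order optimality and $O(\epsilon^{-3})$ for second-order optimality. Curvature is measured on a Krylov projection of a sampled Hessian. Each iteration draws a gradient batch of order $\epsilon^{-2}$ and runs the Lanczos method on a new Hessian estimate.

The iteration exponents cannot be lowered [2, 3], but the work per iteration can. We count *matrix calls*, which return a component Hessian, and *vector calls*, which return a component gradient and Hessian-vector product. The table gives the bounds, without logarithms, for $n\le\epsilon^{-2}$. In this range the batch of SANC is already as large as the dataset.

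| Method | Matrix calls | Vector calls |
|---|---|---|
| SANC with full batches [1] | $0$ | $n\epsilon^{-7/2}$ |
| FastCubic, Neon2 [4, 5] | $0$ | $n^{3/4}\epsilon^{-7/2}$ |
| Chen et al. [3] | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| This paper, $1\le\ell\le(n\epsilon^2)^{-1/4}$ | $\ell^{-4}\epsilon^{-3}$ | $n\ell\epsilon^{-3}$ |

Our contributions are as follows.

- We give an algorithm that keeps both iteration bounds of [1], certifies the true Hessian, and attains the last row of the table (Theorem 5).
- In dimension $d$, a Hessian can be assembled from $d$ products. For $n\le d\le n^{-1/4}\epsilon^{-5/2}$, the algorithm therefore needs only $\tilde O(n^{4/5}d^{1/5}\epsilon^{-3})$ vector calls. Inside this range, that is polynomially smaller than both $d\epsilon^{-3}$ and $n^{3/4}\epsilon^{-7/2}$.
- We prove a matching lower bound along the whole trade-off, for randomized algorithms and separate tolerances (Theorem 6 and Corollary 7).

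## 2 Related Works

**Cubic regularized Newton method.** Cubic regularization [6] was combined with variance reduction in [7, 8], and our use of Hessian differences comes from that line of work. Chen et al. [3] proved that $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$ sampled gradients and Hessians are necessary and sufficient for gradient tolerance $\epsilon$ and curvature tolerance $\gamma$. They assume bounded noise and charge both calls equally. They leave the trade-off between the two budgets open.

**Hessian reuse.** Doikov et al. [9] reuse one Hessian for many steps. Adil et al. [10] refresh it after the iterate has moved a set distance, and precondition with it in between. We adopt both devices. They obtain $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ gradients, and Wu et al. [11] give matching lower bounds for the underlying trade-off. The bounds in [10, 11] concern one function and the gradient condition only.

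**Negative curvature approaches.** Our curvature search is a shift-and-invert method with SVRG solves, as in [4, 12, 13]. The regularized Newton step follows [14]. Chen et al. [3] use random signs to charge curvature steps by their squared lengths. We obtain a similar effect from a penalty around the anchor, related to the proximal penalties in [15].

**Lower bounds.** Hidden chains with flat gates are due to Carmon et al. [2], and curvature chains appear in [3, 16]. Long quadratic blocks inside a chain give sharp bounds for methods without matrix calls [17, 18, 19]. We borrow that idea, and the comparison with an oracle that discloses data on a schedule, as in [19]. Hiding a signal of relative size $n^{-1/2}$ in every component is the idea of Peng et al. [20]. What we add is a scale-invariant gate that keeps negative curvature present while a new quadratic is switched on, and a hiding argument that survives matrix calls.

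## 3 Formulation of the Anchored Newton Method with Negative Curvature

### 3.1 Problem statement

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$. A vector call at $(i,x,v)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. A matrix call at $(i,x)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$. Their numbers are $N_V$ and $N_H$.

Norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants. With $\Delta,L_1,L_2$ as in Section 4.1, put
$$T=\frac{\Delta L_2^2}{\gamma^3},\qquad \kappa=\frac{L_1}{\gamma},\qquad \theta=\frac{\gamma^2}{L_2\epsilon}.$$
We assume $\kappa\ge1$ and $\theta\le1$. The setting of [1] is $\gamma=\epsilon$. The notation $\tilde O$ hides powers of logarithms of $d,\ell,\kappa,T$ and the inverse failure probability.

### 3.2 Algorithm

The method stores an anchor $y$ and its Hessian $B$. It descends on $f(x)+h(x-y)$, where
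$$h(u)=\begin{cases}\gamma\|u\|^2/8,&\|u\|\le\epsilon/\gamma,\\ \epsilon\|u\|/4-\epsilon^2/(8\gamma),&\text{otherwise.}\end{cases}$$
The gradient of $h$ is $(\gamma/4)$-Lipschitz and has norm at most $\epsilon/4$. Moreover,
$$h(u)\ge\tfrac18\min\{\gamma\|u\|^2,\ \epsilon\|u\|\}.\tag{1}$$
The penalty is too weak to obstruct a step, but the iterate cannot travel far without a large decrease in $f$.

**Algorithm 1.** Input $x_0$ and $\ell\ge1$. Set $r=\sqrt n\,\ell^2\gamma/L_2$, $y=x_0$ and $B=\nabla^2f(y)$. For $t=0,1,\dots$, write $H=\nabla^2f(x_t)$, which is never formed, and do the following.

1. If $\|x_t-y\|>r$, set $y=x_t$ and $B=\nabla^2f(y)$.
2. Compute $g_t=\nabla f(x_t)+\nabla h(x_t-y)$. Set $\tau=\gamma$ if $\|\nabla f(x_t)\|\le\epsilon$, and $\tau=\sqrt{L_2\epsilon}$ otherwise. Put $\alpha=\tau/(4L_2)$.
3. Search for a unit vector $v$ with $v^THv\le-\tau/2$ (Section 3.4).
4. If one is found, take $s_t=\pm\alpha v$ with $g_t^Ts_t\le0$.
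5. If none is found and $\|\nabla f(x_t)\|\le\epsilon$, output $x_t$.
6. In the remaining case, compute $u$ (Section 3.3) with
$$\|(H+2\tau I)u+g_t\|\le\tfrac\tau2\|u\|,\tag{2}$$
and take $s_t=\min\{1,\alpha/\|u\|\}\,u$.
7. Set $x_{t+1}=x_t+s_t$.

### 3.3 Finding the Newton step from the stored Hessian

After step 1, the matrices $E_i=\nabla^2f_i(x_t)-\nabla^2f_i(y)$ satisfy
$$H=B+\frac1n\sum_iE_i,\qquad \|E_i\|\le\sqrt n\,\ell^2\gamma.\tag{3}$$
A product with $E_i$ takes two vector calls. For a level $\sigma\ge\gamma$, define
$$\lambda=\ell^2\sigma,\qquad A=H+(2\sigma+\lambda)I,\qquad \hat B=B+(2\sigma+\lambda)I.$$

We solve $Au=b$ in epochs, starting from zero. An epoch with initial point $u_0$ computes $Au_0$ by a full pass. It then takes $160n$ steps with independent uniform indices $i_j$:
$$u_{j+1}=u_j-(\hat B+80n\lambda I)^{-1}\big[Au_0-b+(\hat B+E_{i_j})(u_j-u_0)\big].\tag{4}$$

For a failure probability $\delta'$, set
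$$k=\lceil C\ell\log(2d\ell\kappa/\delta')\rceil,\qquad \Gamma=(k+1)e^{2k/\ell},\qquad \xi=1/(10k\Gamma^2).$$
Each application of $A^{-1}$ below is computed by (4) to relative error $\xi$.

Let $U_j$ be the Chebyshev polynomials of the second kind. For the Newton step take $\sigma=\tau$, $z=1+\ell^{-2}$ and $c_j=U_j(z)$. Starting from $v_{-1}=v_0=0$, iterate
$$v_{j+1}=2zA^{-1}(\lambda v_j-c_jg_t)-v_{j-1},\tag{5}$$
and return $u=v_k/c_k$.

### 3.4 Finding negative curvature

We visit the levels $\sigma=2^a\tau$ for $a=\lceil\log_2\kappa\rceil,\dots,0$. At each level, draw a uniform unit vector $w_0$, set $w_{-1}=0$, and iterate
$$w_{j+1}=2\big(\lambda+\tfrac54\sigma\big)A^{-1}w_j-w_{j-1}.\tag{6}$$
If $w_k\neq0$, a full pass tests whether $v=w_k/\|w_k\|$ satisfies $v^THv\le-\sigma/2$. The search returns the first vector that passes.

## 4 Theoretical Analysis

We first bound the cost of the subroutines, then that of Algorithm 1, and finally that of any algorithm. Proofs are in the appendix.

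### 4.1 Definition and assumptions

**Definition 1 (Approximate Second-Order Stationary Point).** A point $x$ is an $(\epsilon,\gamma)$-point if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

**Assumption 1 (Initial Gap).** $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Lipschitz Derivatives).** Each $f_i$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian.

Both are in force throughout. In [1], each $f_i$ is additionally bounded below and $L_0$-Lipschitz.

### 4.2 Hessian-vector sampling bound

**Lemma 1 (Shifted Systems).** Suppose (3) holds and $H\succeq-2\sigma I$. After $\lceil\log_2(3/(\delta\xi^2))\rceil$ epochs of (4), the error is at most $\xi\|A^{-1}b\|$ with probability at least $1-\delta$.

**Lemma 2 (Newton Direction).** Suppose (3) holds and $H\succeq-\tau I$. With $\tilde O(n\ell)$ vector calls, (5) returns a vector satisfying (2) with probability at least $1-\delta'$.

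**Lemma 3 (Curvature Search).** Suppose (3) holds. The search takes $\tilde O(n\ell)$ vector calls. With probability at least $1-\delta'$, it returns a unit $v$ with $v^THv\le-\tau/2$, or else $H\succeq-\tau I$.

### 4.3 Worst-case complexity bound for first- and second-order optimality

**Lemma 4 (Sufficient Decrease).** If the subroutines succeed, each step lowers $f(x)+h(x-y)$ by at least $\tau\|s_t\|^2/12$. If $\|s_t\|<\alpha$, then $\|\nabla f(x_{t+1})\|\le\epsilon$.

Define
$$\mathcal H(n,\ell)=T\max\{\ell^{-4},\ \theta\sqrt n\,\ell^{-2}\}.$$

**Theorem 5 (Worst-Case Iteration and Oracle Complexity).** For every $\ell\ge1$, with probability at least $1-\delta$, Algorithm 1

1. reaches $\|\nabla f(x_t)\|\le\epsilon$ at some $t\le192\Delta\sqrt{L_2}\,\epsilon^{-3/2}+1$;
2. outputs an $(\epsilon,\gamma)$-point within $384T+2$ iterations;
3. uses
$$N_H\le n+8\mathcal H(n,\ell),\qquad N_V=\tilde O\big(n\ell(1+T)\big).$$

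**Theorem 6 (Matching Lower Bound).** Let $q\le n$ and $\ell$ be positive integers with $q\ell^4\le c\min\{\kappa^2,T\}$. There is a dimension $d\le T^C$ with the following property. Suppose a randomized algorithm with budgets $N_H,N_V$ finds an $(\epsilon,\gamma)$-point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Then
$$N_H\ge c\,\mathcal H(q,\ell)\qquad\text{or}\qquad N_V\ge c\,q\ell T.$$
With $T/\ell^4$ in place of $\mathcal H(q,\ell)$, this remains true for components that are bounded below and $L_0$-Lipschitz, provided $L_0\ge C\sqrt q\,\ell^2(\ell\sqrt{\Delta\gamma}+\epsilon)$.

**Corollary 7 (Optimal Cost).** Fix $\Delta,L_1,L_2$, let $\gamma$ be sufficiently small, and let $n\le\min\{m,\gamma^{-2}\}$. In the worst case over dimensions $d\le T^C$, the least sufficient budget for $N_V+mN_H$ is
$$\tilde\Theta\Big(\min\Big\{\frac{n^{4/5}m^{1/5}}{\gamma^{3}}+\frac{n^{5/6}m^{1/3}}{\epsilon^{1/3}\gamma^{7/3}},\ \ \frac{n^{3/4}}{\gamma^{7/2}}\Big\}\Big).$$
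The upper bound holds in every dimension.

**Remark 1.** For $\gamma=\epsilon$ and $n\le m\le n^{-1/4}\epsilon^{-5/2}$, the cost is $\tilde\Theta(n^{4/5}m^{1/5}\epsilon^{-3})$. For example, take $n=\epsilon^{-1}$ and $m=d=\epsilon^{-5/4}$. The bounds of [3] and [4, 5] both give $\tilde O(\epsilon^{-4.25})$ vector calls, while ours gives $\tilde O(\epsilon^{-4.05})$.

**Remark 2.** Let $\gamma=\epsilon$ and fix $L_0$. The last part of Theorem 6 applies once $q\ell^6\epsilon$ is small. The cost in Remark 1 is therefore optimal in the function class of [1] whenever $m^{6/5}\epsilon$ is small.

**Remark 3.** In [3], where both calls cost the same, the two tolerances contribute additively. Corollary 7 shows that a mixed term is unavoidable when Hessians are expensive.

## 5 Conclusion

A weak penalty around an anchor lets one Hessian serve many curvature steps. The resulting method keeps the iteration bounds of SANC, and its trade-off between matrix and vector calls is optimal up to logarithms.

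The results have three limits. They count oracle calls, while the method also stores and factors a $d\times d$ matrix, and we report no experiments. For $n\gg\gamma^{-2}$ we claim no improvement over subsampling. Finally, the lower bound treats $m$ as a price independent of $d$, so it does not prove optimality under the constraint $m=d$.

## A Appendix

### A.1 Hessian-vector sampling bound

**Proof of Lemma 1.** Put $\omega=80n\lambda$, $\beta=1/(80n)$, $\bar E=H-B$ and $W=\omega I-\bar E$. Since $\|E_i\|\le\sqrt n\lambda\le\omega/2$, we have $\frac\omega2I\preceq W\preceq\frac{3\omega}2I$. Since $A\succeq\lambda I$,
$$P:=\hat B+\omega I=A+W\succeq(1+2\beta/3)W.$$
Hence $\|W^{1/2}P^{-1}W^{1/2}\|^2\le(1+2\beta/3)^{-2}\le1-\beta$.

The errors $e_j=u_j-A^{-1}b$ satisfy
$$e_{j+1}=P^{-1}(We_j-\zeta_j),\qquad \zeta_j=(E_{i_j}-\bar E)(e_j-e_0).$$
Given the past, $\zeta_j$ is centered with second moment at most $n\lambda^2\|e_j-e_0\|^2$. For $a_j=\mathbb E\,e_j^TWe_j$ this gives
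$$a_{j+1}\le(1-\beta)a_j+\frac{8n\lambda^2}{\omega^2}(a_j+a_0)=(1-0.9\beta)a_j+0.1\beta a_0.$$
Thus $a_{160n}\le(e^{-1.8}+1/9)a_0\le a_0/2$. After $p$ epochs, the mean squared Euclidean error is at most $3\cdot2^{-p}\|A^{-1}b\|^2$. Markov's inequality finishes the proof. ∎

We use the following facts about $U_j$. On $[-1,1]$ we have $|U_j|\le j+1$. For $\vartheta\ge0$, the identity $U_j(\cosh\vartheta)=\sum_{a=0}^je^{(j-2a)\vartheta}$ gives
$$e^{j\vartheta}\le U_j(\cosh\vartheta)\le(j+1)e^{j\vartheta}.$$
If $\cosh\vartheta=1+a$, then $\vartheta\le\sqrt{2a}$, and also $\vartheta\ge\sqrt a$ when $a\le1$.

**Lemma 8 (Inexact Recurrence).** Let $M$ be symmetric with spectrum in $[0,1+2\ell^{-2}]$. Let $w_{-1}=0$, $\|w_0\|=1$ and $w_{j+1}=2Mw_j-w_{j-1}+\nu_j$. Suppose $\|\nu_j\|\le10\xi\Gamma$ whenever $\|w_j\|\le2\Gamma$. Then $\|w_j-U_j(M)w_0\|\le1$ for all $j\le k$.

*Proof.* For $j\le k$ we have $\|U_j(M)\|\le\Gamma$ and
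$$w_j-U_j(M)w_0=\sum_{a<j}U_{j-1-a}(M)\nu_a.$$
If the claim holds before $j$, all earlier $w_a$ have norm at most $2\Gamma$. The sum then has norm at most $10k\xi\Gamma^2=1$. ∎

In the next two proofs, Lemma 1 makes all solves accurate except with total probability $\delta'/2$. There are $\tilde O(\ell)$ solves. Each takes $\tilde O(n)$ calls, because $\log(1/\xi)=\tilde O(1)$.

**Proof of Lemma 2.** We may assume $g_t\ne0$. Let $u^*=-(H+2\tau I)^{-1}g_t$ and $M=z\lambda A^{-1}$. Since $z\lambda=\lambda+\tau$, the spectrum of $M$ lies in $(0,1]$.

Put $w_j=(c_ju^*-v_j)/\|u^*\|$. From $-g_t=(A-\lambda I)u^*$ we get
$$zA^{-1}(\lambda v_j-c_jg_t)=\|u^*\|\,(zc_jw_0-Mw_j).$$
Since $c_{j+1}=2zc_j-c_{j-1}$, the vectors $w_j$ obey the recurrence of Lemma 8 with $\|\nu_j\|\le2\xi(2\Gamma+\|w_j\|)$. Therefore $\|w_k\|\le k+2$, and the choice of $k$ gives
$$\|u-u^*\|\le(k+2)e^{-k/\ell}\|u^*\|\le\frac{\|u^*\|}{2\kappa+5}.$$
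It follows that $\|u-u^*\|\le\|u\|/(2\kappa+4)$. As $\|H+2\tau I\|\le(\kappa+2)\tau$, we obtain (2). ∎

**Proof of Lemma 3.** The inequality $H\succeq-2\sigma I$ holds at the first level. It suffices to show that a level with $-2\sigma\le\lambda_{\min}(H)<-\sigma$ returns a vector with high probability. A level that returns nothing then certifies $H\succeq-\sigma I$, which is the hypothesis for the next level.

Let $M=(\lambda+\frac54\sigma)A^{-1}$. Its spectrum lies in $(0,1+\frac54\ell^{-2}]$. In (6) we have $\|\nu_j\|\le\frac92\xi\|w_j\|$, so Lemma 8 applies.

Eigenvalues of $H$ that are at least $-3\sigma/4$ correspond to eigenvalues of $M$ in $(0,1]$. The component of $w_k$ in their eigenspaces thus has norm at most $k+2$.

The smallest eigenvalue of $H$ corresponds to an eigenvalue of $M$ of at least $1+1/(8\ell^2)$. Let $\delta''=\delta'/(2\lceil\log_2\kappa\rceil+2)$. With probability at least $1-\delta''$, the coordinate of $w_0$ along its eigenvector has magnitude at least $\delta''/\sqrt d$. Then
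$$\|w_k\|\ge\delta''d^{-1/2}e^{k/(3\ell)}-1\ge2(k+2)\sqrt{\kappa+1}.$$
Using $H\preceq\kappa\sigma I$, we conclude that
$$v^THv\le-\tfrac34\sigma+(\kappa+1)\sigma\frac{(k+2)^2}{\|w_k\|^2}\le-\tfrac\sigma2.\qquad∎$$

### A.2 Worst-case complexity bound

**Proof of Lemma 4.** For $\|s\|\le\alpha$ we have $\gamma/8+L_2\|s\|/6\le\tau/6$. The change in $f(x)+h(x-y)$ is therefore at most
$$g_t^Ts+\tfrac12s^THs+\tfrac\tau6\|s\|^2.$$
For a curvature step, this is at most $-\tau\|s\|^2/12$.

For a Newton step, (2) and $H\succeq-\tau I$ give $g_t^Tu\le-u^T(H+\frac32\tau I)u\le0$. Write $s=au$ with $0<a\le1$. Then $g_t^Ts\le a^2g_t^Tu$, so
$$g_t^Ts+\tfrac12s^THs\le-\tfrac12s^THs-\tfrac32\tau\|s\|^2\le-\tau\|s\|^2.$$
This proves the decrease.

If $\|s\|<\alpha$, then $s=u$ and $\tau=\sqrt{L_2\epsilon}$. By (2),
$$\|\nabla f(x_{t+1})\|\le\tfrac\epsilon4+\tfrac52\tau\alpha+\tfrac{L_2}2\alpha^2=\tfrac{29}{32}\epsilon.\qquad∎$$

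**Proof of Theorem 5.** Take $\delta'=\delta/(768T+4)$. With probability at least $1-\delta$, all subroutines succeed during the first $384T+2$ iterations. The potential $f(x)+h(x-y)$ then never increases, and its total decrease is at most $\Delta$.

Call a step *full* if $\|s_t\|=\alpha$. A full step lowers the potential by at least $\tau^3/(192L_2^2)$. Since $\tau\ge\gamma$, there are at most $192T$ full steps. By Lemma 4, any other step is followed by a full step or by termination. The output is an $(\epsilon,\gamma)$-point by Lemma 3. This proves part 2.

Before the first small gradient, $\tau=\sqrt{L_2\epsilon}$, and every step except possibly the last is full. This proves part 1.

By (1), each change of anchor lowers the potential by at least $\frac18\min\{\gamma r^2,\epsilon r\}$. The number of changes is thus at most
$$8\Delta\max\Big\{\frac1{\gamma r^2},\frac1{\epsilon r}\Big\}=\frac{8\mathcal H(n,\ell)}n.$$
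Each anchor takes $n$ matrix calls, and each iteration takes $\tilde O(n\ell)$ vector calls. This proves part 3. ∎

### A.3 Matching lower bound

Auxiliary notation in this subsection is local. Fix integers $q,\ell,J\ge1$, a real $G\ge1$, and a large integer $D$. Put $K=\sqrt q\,\ell^2$ and $\eta=1/360$. Let $\psi$ be smooth, with $0\le\psi'\le2$, $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.

The instance is a chain of $J$ *stages*, each with $b$ *links*. Passing a link will take order $q\ell$ vector calls, unless order $q$ matrix calls are spent on its stage. There are two types of instance.

- Type I has $b=K^2$.
- Type II is used only when $G<K$. It has $b=\lceil GK\rceil$, and each stage is followed by a *ramp*.

**Links.** Link $k\in\{1,\dots,bJ\}$ has variables $z_k=(z_{k,0},\dots,z_{k,\ell})$, each in $\mathbb R^D$. Draw independently:

- a uniform $D\times4$ matrix $X_k$ with orthonormal columns;
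- Haar matrices $O_{k,j}\in SO(D)$ for $1\le j\le\ell$;
- matrices $\Xi_{k,j,i}$ with independent $N(0,1/D)$ entries, for $1\le i\le q$.

Define
$$M_{k,j,i}=O_{k,j}+\sqrt q\Big(\Xi_{k,j,i}-\frac1q\sum_{i'}\Xi_{k,j,i'}\Big),\qquad Y_k=O_{k,\ell}\cdots O_{k,1}X_k.$$
We call $(M_{k,j,i})_i$ *layer $j$* of the link. Its average is $O_{k,j}$.

A $D\times D$ matrix with independent $N(0,1/D)$ entries has norm above 3 with probability at most $e^{-D/2}$ [21]. So, except with probability $2^qe^{-D/2}$ per layer,
$$\Big\|\sum_{i\in I}M_{k,j,i}\Big\|\le4\sqrt{q|I|}\qquad\text{for all }I\subseteq\{1,\dots,q\}.\tag{7}$$

Write $y_j=z_{k,j}$ for $j\in\{0,\ell\}$, and $y_j=\sqrt\ell\,z_{k,j}$ otherwise. Set
$$Z_k=\|z_k\|^2,\qquad S_k=\|X_k^Ty_0\|^2,\qquad P_k=\|Y_k^Ty_\ell\|^2,$$
$$Q_{k,i}=\ell\sum_{j=1}^\ell\big(\|y_j\|^2+\|y_{j-1}\|^2-2y_j^TM_{k,j,i}y_{j-1}\big).$$
The average over $i$ is $Q_k=\ell\sum_j\|y_j-O_{k,j}y_{j-1}\|^2$. Telescoping and Cauchy–Schwarz give $\|Y_k^Ty_\ell-X_k^Ty_0\|^2\le Q_k$. Hence, under (7),
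$$S_k\le2P_k+2Q_k,\qquad 0\le Q_k\le4\ell^2Z_k,\qquad |Q_{k,i}|\le10KZ_k.\tag{8}$$

**Gates.** Let $Z^{(s)}$ be the sum of $Z_k$ over stage $s$, with $Z^{(J+1)}=0$. Link $k$ has *ratio* $\rho_k=P_k/(\eta R_k)$ and *gate* $\chi_k=\psi(\rho_k)$. If $b\nmid k$, we set $R_k=1+Z_k+Z_{k+1}$. For $k=sb$, the denominator $R_k$ and the gate $\sigma_s$ that opens stage $s+1$ depend on the type.

- *Type I.* Set $R_k=K^2+Z_k+Z^{(s+1)}$ and $\sigma_s=\chi_k$.
- *Type II.* Ramp $s$ has a variable $w_s\in\mathbb R^D$ and an independent uniform unit vector $e_s$. Put
$$a_s=e_s^Tw_s,\qquad W_s=G\sqrt{K^2+\|w_s\|^2},\qquad \tilde R_s=K^2+\|w_s\|^2+Z^{(s+1)}.$$
Set $R_k=Z_k+W_s$. The ramp has ratio $\tilde\rho_s=a_s/(\eta\tilde R_s^{1/2})$ and gate $\sigma_s=\psi(\tilde\rho_s)$.

Let $\sigma_0=1$. Put $\chi_k^-=\sigma_{s-1}$ if $k$ is the first link of stage $s$, and $\chi_k^-=\chi_{k-1}$ otherwise.

**Components.** The function $F_i$ is the sum, over stages $s$ and their links $k$, of
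$$\tfrac16Z_k-\chi_k^-S_k+2\psi(\rho_k-3)P_k+2\sigma_{s-1}Q_{k,i}+8\ell^2(1-\sigma_{s-1})Z_k.\tag{9}$$
In Type II we add, for each $s$,
$$\tfrac16W_s-\chi_{sb}Ga_s+(1-\chi_{sb})W_s+\psi(\tilde\rho_s-3)Ga_s.\tag{10}$$
We call the terms containing $\psi(\cdot-3)$ *walls*. Let $F=\frac1q\sum_iF_i$, and let $x$ collect all variables.

**Lemma 9 (Regularity).** Under (7), $\|\nabla^2F_i\|\le CK$, $\|\nabla^3F_i\|\le C$ and $F(0)-\inf F\le3bJ$. In Type I, moreover,
$$\tfrac1{12}\|x\|^2-bJ\le F(x)\le11\ell^2\|x\|^2.\tag{11}$$

*Proof.* By (8), the average of (9) is at most $11\ell^2Z_k$ and at least
$$\tfrac16Z_k-2\big(1-\psi(\rho_k-3)\big)P_k\ge\tfrac16Z_k-10\eta R_k.$$
In Type I, $\sum_kR_k\le2bJ+3\|x\|^2$, which gives (11) and the gap bound.

In Type II, $\sum_kR_k\le bJ+2\sum_kZ_k+\sum_sW_s$. Since $W_s\ge G|a_s|$ and $G^2\le b$, expression (10) is at least
$$\tfrac16W_s-5\eta G\tilde R_s^{1/2}\ge\tfrac16W_s-5\eta\big(W_s+b+Z^{(s+1)}\big).$$
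Summing gives $F\ge-bJ$, while $F(0)=\frac76GKJ\le2bJ$.

For the derivatives, let $R$ be a function with $R\ge\alpha\ge1$. Call $g$ *$(R,\alpha)$-tame* if
$$|g|\le CR,\quad\|\nabla g\|\le C\sqrt R,\quad\|\nabla^2g\|\le C,\quad\|\nabla^3g\|\le C/\sqrt\alpha.$$
Suppose $R$, $P$ and $g$ are tame. The first three derivatives of $P/R$ are then bounded by $CR^{-1/2}$, $CR^{-1}$ and $CR^{-1}\alpha^{-1/2}$. The same bounds hold for $\psi(P/(\eta R)-a)$ with any constant $a$. By the product rule, $\psi(P/(\eta R)-a)\,g$ is tame.

Now $F_i$ is a quadratic form of norm at most $CK$, plus constant multiples of the following terms.

- The link walls, $\chi_kS_{k+1}$ for $b\nmid k$, $\chi_{sb}(Ga_s+W_s)$ and $W_s$. These are $(R_k,1)$-tame for the corresponding $k$. For the last two we use $G^2\le GK\le W_s$.
- The terms $\sigma_s\big[-S_{sb+1}+\sum_{k\in\text{stage }s+1}(2Q_{k,i}-8\ell^2Z_k)\big]$. By (8), each is $K$ times an $(R,K^2)$-tame function. Here $R=R_{sb}$ in Type I. In Type II, $R=\tilde R_s$ and the numerator is $P=a_s\tilde R_s^{1/2}$.
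- The ramp walls, which are $(\tilde R_s,K^2)$-tame.

Each term thus has second derivative at most $CK$ and third derivative at most $C$. Each block $z_k$ or $w_s$ occurs in boundedly many terms. If $u_\iota$ is the restriction of a direction $u$ to the variables of term $\iota$, then $\sum_\iota\|u_\iota\|^j\le C\|u\|^j$ for $j=2,3$. The bounds therefore hold for the sum. ∎

**Lemma 10 (No Early Stationary Point).** If $\rho_{bJ}(x)<3$, then $\lambda_{\min}(\nabla^2F(x))\le-1/3$ or $\|\nabla F(x)\|\ge G/2$.

*Proof.* Take the first link or ramp whose ratio is below 3. Near $x$, its wall vanishes and all earlier gates equal 1. The total coefficient of its own gate in $F$ is nonpositive, by (8) and $W_s\ge G|a_s|$. Neither this coefficient nor any later ratio depends on its variables.

*Suppose it is link $k$.* For a unit vector $a\in\mathbb R^4$, let $u$ be the direction in link $k$ with $y_j=O_{k,j}\cdots O_{k,1}X_ka$. Then $\nu:=\|u\|^2=2+(\ell-1)/\ell\le3$. Choose $a$ to satisfy the three linear conditions
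$$a\perp X_k^Tz_{k,0},\qquad a\perp Y_k^Tz_{k,\ell},\qquad u\perp z_k.$$
Passing from $x$ to $x+tu$ leaves $Q_k$ unchanged. It adds $t^2$ to $S_k$ and $P_k$, and adds $\nu t^2$ to $Z_k$ and $R_k$.

Since $\nu P_k\le R_k$, the gate $\chi_k$ does not decrease. Earlier walls do not increase, because only their denominators can grow. For small $t$ of either sign,
$$F(x+tu)\le F(x)+(\nu/6-1)t^2\le F(x)-t^2/2.$$
Thus $u^T\nabla^2F(x)u\le-1$, which gives the eigenvalue bound.

*Suppose it is ramp $s$.* Differentiate along $e_s$. The gate $\sigma_s$ does not decrease, and the derivative of $W_s$ has magnitude at most $G$. The wall of link $sb$ has derivative $-2\eta\rho_{sb}^2\psi'(\rho_{sb}-3)$ with respect to $R_{sb}$, of magnitude at most $100\eta$. The directional derivative of $F$ is therefore at most $-G(1-\frac16-100\eta)\le-G/2$. ∎

**Lemma 11 (Tilted Rotations).** Let $p\ge8$ and $\|\Theta\|\le p/16$. Let $O$ have density proportional to $\exp(\operatorname{tr}\Theta^TO)$ with respect to Haar measure on $SO(p)$. Then $\|\mathbb EO\|\le12\|\Theta\|/p$, and $\operatorname{Var}(u^TOv)\le8/p$ for all unit vectors $u,v$.

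*Proof.* In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$ [22, Appendix F]. The Bakry–Émery criterion [23, Section 4.8] states that if $\mathrm{Ric}+\nabla^2V\succeq\varrho>0$, then the probability measure proportional to $e^{-V}$ satisfies $\operatorname{Var}g\le\varrho^{-1}\mathbb E\|\nabla g\|^2$.

Along a geodesic $Oe^{tX}$, the second derivative of $\operatorname{tr}\Theta^TO$ has magnitude at most $\|\Theta\|\|X\|_F^2$. We may thus take $\varrho=p/8$, and
$$\operatorname{Var}(\operatorname{tr}E^TO)\le8\|E\|_F^2/p\quad\text{for every matrix }E.\tag{12}$$
This gives the variance bound.

After left and right rotations, $\Theta$ is diagonal. Conjugation by diagonal sign matrices then shows that $\mathbb EO$ is diagonal. Multiply $\Theta_{11}$ and $\Theta_{22}$ by $s\in[0,1]$. At $s=0$, negating the first two columns preserves the law, so $\mathbb EO_{11}=0$. By (12),
$$\Big|\frac{d}{ds}\mathbb EO_{11}\Big|=\big|\operatorname{Cov}(O_{11},\Theta_{11}O_{11}+\Theta_{22}O_{22})\big|\le\frac{8\sqrt2\,\|\Theta\|}p.$$
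Integrate over $s$. The other diagonal entries are treated in the same way. ∎

Put $\omega=\eta/16$ and $c_0=\omega/288^2$.

**Lemma 12 (Hidden Progress).** Suppose an algorithm queries the $F_i$ with budgets
$$N_H<c_0qJ/2,\qquad N_V<c_0q\ell bJ/4.$$
If $D$ is a sufficiently large fixed polynomial in $q,\ell,b,J$, then its output has $\rho_{bJ}<1$ with probability at least $3/4$.

*Proof.* Fix the algorithm's random seed. Treat its output as a last, unanswered query, and let $N=N_H+N_V+1$.

*Step 1: a reference oracle.* A pointer starts at link 1. The oracle discloses all data of links and ramps before the pointer, and $X_k$ for the current link.

On a call $(i,x,v)$, with $v=0$ for a matrix call, it discloses four products for every $(k,j)$. Two are *forward*: $M_{k,j,i}$ applied to the $(k,j-1)$ parts of $x$ and $v$. Two are *backward*: $M_{k,j,i}^T$ applied to their $(k,j)$ parts. A matrix call also discloses $M_{k,j,i}$ for all layers in the current stage.

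The oracle answers using $F_i$ with all gates and walls from the current link onward set to zero. By (9) and (10), this answer is determined by the disclosed data. It equals the true answer whenever all ratios from the current link onward are below 1.

Calls are grouped into rounds. A round ends as soon as it contains at least $c_0q$ vector calls, or the current stage has received at least $c_0q$ matrix calls. The oracle then discloses the forward and backward products of all past queries for *every* index $i$. In the matrix case, the pointer jumps to the next stage. Otherwise it moves to the next link once the current link has lasted $\lceil\ell/2\rceil$ rounds.

Completing a stage takes at least $c_0q$ matrix calls or $c_0q\ell b/2$ vector calls. Under the stated budgets, the pointer never passes the last link.

*Step 2: the invariant.* Let $\mathcal G_t$ be the information disclosed when the last query of round $t$ is chosen. Fix a link $k$ and a column $\phi_0$ of $X_k$, and put $\phi_j=O_{k,j}\phi_{j-1}$.

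Define the age $p_t$ of the link as follows. It is $0$ if the link lies after the pointer in round $t$. It is $p$ if round $t$ is the link's $p$-th round. It is $\infty$ if the link has been passed or round $t$ does not occur. Let
$$\beta_{j,p}=\Pr\big(\mathrm{Bin}(j,1-\omega)<p\big),\qquad d_j=4N(\ell-j+1),$$
$$\varepsilon=d_0/D+8\sqrt{d_0/D}+2^qe^{-D/2}.$$
Write $\Pi_U$ for the orthogonal projection onto $U$. We claim that
$$\mathbb E\big(\|\Pi_U\phi_j\|^2-\beta_{j,p_t}\big)_+\le(j+1)\varepsilon\tag{13}$$
for every $t$ and every subspace $U$ of dimension at most $d_j$ that is determined by $\mathcal G_t$ and layers $j+1,\dots,\ell$ of link $k$.

On $\{p_t=0\}$, the vector $\phi_0$ is uniform given $\mathcal G_t$ and all layers. This event contributes at most $d_0/D$. The event $\{p_t=\infty\}$ contributes nothing. Since $\beta_{0,p}=1$ for $p\ge1$, the claim holds for $j=0$. We proceed by induction on $j$, working on the event $\{1\le p_t<\infty\}$.

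*Step 3: the conditional law of a layer.* Write $O=O_{k,j}$ and $M_i=M_{k,j,i}$. Let $V_0$ and $V_0'$ be the spans of this layer's forward and backward inputs in rounds before $t$. Then $O$ is known on $V=V_0+O^TV_0'$, and $\dim V\le4N\le D/2$.

Let $I$ contain the indices of the answered vector calls of round $t$ and of the answered matrix calls of the current stage. Then $|I|<2c_0q$. Condition on $\mathcal G_t$, on $(M_i)_{i\in I}$, and on all random data outside this layer.

The information on the layer is now exactly $M_i\Pi_{V_0}$ and $\Pi_{V_0'}M_i$ for all $i$, together with the blocks $\Pi_{V_0'}^\perp M_i\Pi_{V_0}^\perp$ for $i\in I$. Each measurement was chosen from earlier outcomes. Applying Bayes' rule one measurement at a time therefore gives the same conditional law as for fixed $V_0,V_0',I$.

In bases adapted to $V_0$ and $V_0'$, the noise is independent across entries. Each entry of the last blocks, viewed as a vector indexed by $I$, is Gaussian given $O$. Its mean is the corresponding entry of $O$ times $\mathbf 1$. Its covariance is $\Sigma=\frac qD(\mathrm{Id}-\mathbf 1\mathbf 1^T/q)$, so $\Sigma^{-1}\mathbf 1=\frac D{q-|I|}\mathbf 1$.

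The quadratic part of the log-likelihood is a multiple of $\|\Pi_{V_0'}^\perp O\Pi_{V_0}^\perp\|_F^2$. This is constant, because $\|O\|_F^2=D$ and the other blocks are known. Hence, on the rotations with the known restriction to $V$, the conditional density of $O$ is proportional to $\exp(\operatorname{tr}\Theta^TO)$, where
$$\Theta=\frac D{q-|I|}\,\Pi_{V_0'}^\perp\Big(\sum_{i\in I}M_i\Big)\Pi_{V_0}^\perp.$$

This set of rotations is a copy of $SO(D-\dim V)$. By (7), $\|\Theta\|\le12\sqrt{c_0}\,D$ outside an event of probability at most $2^qe^{-D/2}$. That event contributes at most its probability to (13). Otherwise Lemma 11 applies. The conditional mean $\hat O$ of $O\Pi_V^\perp$ then satisfies
$$\|\hat O\|\le288\sqrt{c_0}=\sqrt\omega,$$
and $u^TOv$ has conditional variance at most $16/D$ for unit $u,v$. Note that $\hat O$ depends only on $\mathcal G_t$ and this layer, and that $\phi_{j-1}$ is fixed by the conditioning.

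*Step 4: induction.* Write $U+OV=OV\oplus U_1$ orthogonally, and put $U_2=\hat O^TU_1\subseteq V^\perp$. Let
$$\mathrm{err}=2\big\|\Pi_{U_1}(O\Pi_V^\perp-\hat O)\phi_{j-1}\big\|.$$
Its conditional mean is at most $8\sqrt{d_0/D}$. We have
$$\begin{aligned}\|\Pi_U\phi_j\|^2&\le\|\Pi_V\phi_{j-1}\|^2+\|\Pi_{U_1}O\Pi_V^\perp\phi_{j-1}\|^2\\&\le\|\Pi_V\phi_{j-1}\|^2+\omega\|\Pi_{U_2}\phi_{j-1}\|^2+\mathrm{err}\\&=(1-\omega)\|\Pi_V\phi_{j-1}\|^2+\omega\|\Pi_{V\oplus U_2}\phi_{j-1}\|^2+\mathrm{err}.\end{aligned}$$

The subspace $V$ is determined by $\mathcal G_{t-1}$ and layer $j$, and $p_{t-1}=p_t-1$. (For $t=1$, we simply have $V=\{0\}$.) The subspace $V\oplus U_2$ is determined by $\mathcal G_t$ and layers $j,\dots,\ell$. Both have dimension at most $d_{j-1}$. Finally,
$$\beta_{j,p}=(1-\omega)\beta_{j-1,p-1}+\omega\beta_{j-1,p}.$$
Convexity of the positive part and the induction hypothesis give (13).

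*Step 5: conclusion.* For $p\le\lceil\ell/2\rceil$, the event defining $\beta_{\ell,p}$ requires more than $\ell/2$ failures. Markov's inequality gives $\beta_{\ell,p}\le2\omega=\eta/8$.

Apply (13) with $j=\ell$, taking $U$ to be the span of the $(k,\ell)$ parts of the query points in round $t$. If link $k$ has not been passed, then $\|\Pi_U\phi_\ell\|^2\le\eta/4$, except with probability $8(\ell+1)\varepsilon/\eta$. When this holds for all four columns, $P_k\le\eta Z_k<\eta R_k$ at every query of the round.

An undisclosed $e_s$ is conditionally uniform. At any query, $\tilde\rho_s\ge1$ therefore has probability at most $1/(\eta^2D)$.

Take a union bound over links, ramps and queries. For $D$ polynomially large, with probability at least $3/4$ all ratios from the current link onward stay below 1. The true and reference runs then coincide, and the output has $\rho_{bJ}<1$. ∎

**Proof of Theorem 6.** Take $G=1/\theta$. Use Type I if $K\le G$, and Type II otherwise. In both cases $b\le K^2$ and $b\le2K\min\{K,G\}$. For a large absolute constant $C_1$, set
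$$\mu=\frac{C_1\gamma}{L_2},\qquad J=\Big\lfloor\frac{T}{12C_1^2b}\Big\rfloor,\qquad f(x)=4\gamma\mu^2F(x/\mu),\qquad x_0=0.$$
The hypothesis $K^2\le cT$ gives $J\ge T/(24C_1^2b)$.

To obtain $n$ components, let $a=\lfloor n/q\rfloor$. Take $a$ copies of each $\frac n{aq}4\gamma\mu^2F_i(x/\mu)$, and let the remaining components be zero. Their average is $f$, and $n/(aq)\le2$. By Lemma 9 and $K^2\le c\kappa^2$, Assumptions 1 and 2 hold whenever (7) holds for every layer. For large $D$, that event has probability at least $3/4$.

At corresponding points, $\nabla^2f=4\gamma\nabla^2F$ and $\nabla f=4C_1\theta\epsilon\nabla F$. By Lemma 10, no point with $\rho_{bJ}<3$ corresponds to an $(\epsilon,\gamma)$-point. Under the budgets of Lemma 12, some admissible instance therefore makes the algorithm fail with probability at least $1/2$. A successful algorithm must have
$$N_H\ge c_0qJ/2\ge c\,\mathcal H(q,\ell)\qquad\text{or}\qquad N_V\ge c_0q\ell bJ/4\ge c\,q\ell T.$$
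Since $q,\ell,b,J\le T$, the dimension is at most $T^C$.

*Lipschitz components.* For the last assertion, use Type I for every $G$. Each nonquadratic term of $F$ has the form $\psi(\rho_k-a)g$, where $a\in\{0,3\}$ and $g$ is a quadratic form with $|g|\le9\ell^2R_k$. Let $\alpha_k\in\{1,K^2\}$ be the constant term of $R_k$. Then $x^T\nabla\rho_k=2\rho_k\alpha_k/R_k$ and $\sum_k\alpha_k\le2bJ$. Together with (11), this gives
$$x^T\nabla F(x)\ge2F(x)-C\ell^2bJ\ge\|x\|^2/12\qquad\text{for }\|x\|\ge r:=C'\ell\sqrt{bJ}+12G,$$
where $C'$ is a large absolute constant. Replace $F_i$ by
$$\hat F_i(x)=\big(1-\psi(\|x\|/r)\big)F_i(x)+22\ell^2r\|x\|\,\psi(\|x\|/r).$$

For $r\le\|x\|\le2r$, (11) gives $F\le22\ell^2r\|x\|$. The radial derivative of the average $\hat F$ is thus at least $r/12\ge G$ whenever $\|x\|\ge r$. Inside that ball $\hat F=F$. Lemma 10 and the gap bound therefore hold for $\hat F$. A call to $\hat F_i$ can be simulated by one call of the same kind to $F_i$, so Lemma 12 also applies.

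Since $F_i$ and $\nabla F_i$ vanish at $0$, we have $\|\nabla^jF_i\|\le CKr^{2-j}$ on $\|x\|\le2r$ for $j\le2$. As $r\ge K$, the derivative bounds of Lemma 9 hold for $\hat F_i$. Each $\hat F_i$ is bounded below and $CKr$-Lipschitz. After scaling, this constant is at most $CK(\ell\sqrt{\Delta\gamma}+\epsilon)$. Finally, $qJ\ge cT/\ell^4$. ∎

**Proof of Corollary 7.** Put
$$\ell_*=\max\{(m/n)^{1/5},\ (m\theta/\sqrt n)^{1/3}\},\qquad \ell_0=(n\gamma^2)^{-1/4}.$$
Both are at least 1, and the claimed cost has order $nT\min\{\ell_*,\ell_0\}$. For $\ell\le\ell_*$ we have $m\mathcal H(n,\ell)\ge n\ell T$, with equality at $\ell_*$.

If $\ell_*\le\ell_0$, apply Theorem 5 with $\ell=\ell_*$. The first anchor is absorbed, because $\mathcal H(n,\ell_*)\ge Tn\gamma^2\ge n$ for small $\gamma$.

If $\ell_*>\ell_0$, run Algorithm 1 with $y=x_t$, $B=0$ and $E_i=\nabla^2f_i(x_t)$ in every iteration. Condition (3) holds for $\ell=\max\{1,\sqrt{L_1}\}\ell_0$. The same analysis gives $\tilde O(n\ell_0T)$ vector calls and no matrix calls, which recovers the known bound of [4, 5].

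For the lower bound, take $q=\lceil c'n\rceil$ and $\ell=\lceil c'\min\{\ell_*,\ell_0\}\rceil$ with a small constant $c'$. Then $q\ell^4\le32\max\{1,c'\gamma^{-2}\}$, so Theorem 6 applies for small $\gamma$. Either of its alternatives forces a cost of order at least $nT\min\{\ell_*,\ell_0\}$. ∎
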